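\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CSE}{\mathrm{CSE}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\oX}{\overline{X}}
\allowdisplaybreaks

\begin{document}

\title{Identification of Conditional Separable Effects\\ from Residual Lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an outcome is truncated by death, the main common cause of death and the outcome is often the patient's unobserved state of health, which changes over time and responds to treatment. The proximal approach to the conditional separable effect (CSE) covers a hidden cause fixed at baseline, and it requires two proxies, completeness conditions, and solutions of integral equations. We show that follow-up for survival after the outcome offers another route. Health is modeled as a hidden one-dimensional diffusion, and death as its first passage to zero. The drift, volatility, baseline distribution and outcome regression are unknown functions, and the dynamics may differ between arms. We prove that one binary baseline covariate, one measurement of the outcome, and an arbitrarily short further period of survival follow-up identify the whole model, and hence the CSE. Neither completeness nor the existence of bridge functions is assumed. The covariate can be dropped if the outcome is measured twice, but not in general if it is measured once. The proof rests on a new uniqueness theorem: two conditionally independent binary measurements of a continuous state, together with a first passage time, determine the unknown diffusion. We also give a consistent estimator and confidence sets that are valid in finite samples.
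\end{abstract}

\noindent{\it Keywords:} first passage time, latent diffusion, proximal causal inference, transformation operator, treatment-induced confounding, truncation by death

\section{Introduction}

\subsection{Review: Hidden Common Causes of Death and the Outcome}

Consider a cancer trial that records quality of life one year after randomization. The outcome exists only for survivors, and the survivors of the two arms need not be comparable. Building on Robins and Richardson (2011), Stensrud et al.\ (2023) split the treatment into a component that acts on the outcome and a component that acts on survival. The conditional separable effect (CSE) is the effect of the first component among those who would survive under a fixed level of the second. Their identification result requires all common causes of death and the outcome to be measured.

Park, Stensrud and Tchetgen Tchetgen (2024) removed this requirement using proximal causal inference (Miao et al., 2018). Their approach needs two proxies of the hidden cause. Its completeness conditions make the proxies at least as rich as that cause, and certain integral equations must have solutions, called bridge functions. Moreover, although the measured confounders may vary over time, the hidden one is fixed at baseline. Disease progression, which Park et al.\ list among the likely hidden causes in their prostate cancer application, is not of this kind. Changing its course is the purpose of treatment.

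Several works relax some of these requirements. Zhang et al.\ (2026) and Wu et al.\ (2026) allow hidden variables that are affected by treatment in mediation analysis, again through proxies and bridge functions. Kuroki and Pearl (2014) and Vollmer et al.\ (2026) show that one proxy suffices if its error mechanism is known and complete. Piccininni and Stensrud (2026) need no proxy, but they study mechanisms under which the crude contrast among survivors already equals the CSE. For survivor average causal effects, Ding et al.\ (2011) and Wang et al.\ (2017) use one covariate to separate finitely many principal strata. The idea that additional survival information helps with truncation by death appears in Yang and Small (2016) and Yang and Ding (2018), who use it to tighten bounds.

Another approach recovers a hidden variable from three conditionally independent measurements (Kruskal, 1977; Allman et al., 2009; Hu and Schennach, 2008; Deaner, 2023); see Guo et al.\ (2025) for a review. For a continuous hidden variable it asks that two of the three be complete. If two are binary, Kruskal's condition allows only two hidden classes. Results for continuous hidden Markov processes use repeated continuous measurements (Hu and Shum, 2012; Gassiat et al., 2020).

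We draw on a different tradition, in which death occurs when a hidden health process reaches a threshold (Aalen and Gjessing, 2001; Lee and Whitmore, 2006). Joint models of this kind for a lifetime and a marker are usually parametric (Whitmore et al., 1998). Abbring (2012) proved nonparametric identification for L\'evy processes, whose increments do not depend on the current state. The basic obstacle is that different pairs of drift and initial distribution can give the same lifetime distribution (Jackson et al., 2009). Our main tools are the transformation operators of Sturm--Liouville theory (Gelfand and Levitan, 1951; Marchenko, 1986). Suzuki and Murayama (1980) used such operators to recover a heat equation and its initial value from observations at both ends of an interval. Deaths provide observations at one end only.

\subsection{Contributions}

We identify the CSE under a hidden confounder that is continuous, varies over time and is affected by treatment, even when all variables other than the time of death are binary.
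\begin{itemize}
\item[1.] Suppose that health follows a diffusion with unknown, smooth, arm-specific drift and volatility. One binary baseline covariate, one outcome measurement and survival follow-up then determine the model up to a relabeling of the hidden state (Theorem~\ref{thm:main}). The only relevance condition on the covariate is that it predicts the residual lifetime, which can be checked. If the arms share a volatility, treatment assignment may also be confounded.

\item[2.] The key step is a uniqueness theorem for three measurements of a continuous hidden variable (Theorem~\ref{thm:core}). Two of them may be binary, and the third is the first passage time of an unknown diffusion. To our knowledge, no earlier result covers this case.

\item[3.] Two outcome measurements identify the CSE with no covariate at all, whatever the dependence between their errors (Theorem~\ref{thm:two}). With one measurement and no covariate, identification fails (Theorem~\ref{thm:neg}).

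\item[4.] In a randomized trial, we also allow measured time-varying confounders and non-Markov dynamics before the outcome is recorded (Theorem~\ref{thm:tv}).

\item[5.] We construct a consistent estimator, finite-sample confidence sets and a falsification test (Theorem~\ref{thm:est}). We do not establish a convergence rate.
\end{itemize}

\section{Setup}

Time is continuous. At baseline we observe a treatment $A\in\{0,1\}$, with $0<\Pr(A=1)<1$, and a covariate $Z\in\{0,1\}$. Let $T\in(0,\infty]$ be the time of death. The outcome $Y$ is measured at a fixed time $t_Y>0$ if $T>t_Y$, and vital status is followed until some $t_F>t_Y$. The data are $N$ independent copies of
\[
O=\big(A,\ Z,\ T\wedge t_F,\ Y\ind(T>t_Y)\big).
\]
The identification results may be applied conditionally on further baseline covariates, which we omit.

The treatment has binary components $A_Y$ and $A_D$, and $A_Y=A_D=A$ in the study at hand. Superscripts denote potential values. Under the assumptions below, the time of death depends only on $a_D$. The estimand is
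\[
\tau_{\CSE}(a_D)=\psi(1,a_D)-\psi(0,a_D),\qquad
\psi(a_Y,a_D)=E\big\{Y^{(a_Y,a_D)}\mid T^{(a_D)}>t_Y\big\},
\]
where the potential outcomes are assumed integrable among survivors. The hidden state of health at time $t$ is $U_t$, with $U_0>0$.

\emph{Smooth} means infinitely differentiable, up to the boundary if there is one. A smooth function is \emph{flat} at a point if it vanishes there with all its derivatives. A smooth function $f$ on $[0,\infty)$ is \emph{nondegenerate} if there is no $x_0\ge0$ at which $f-f(x_0)$ is flat. Examples are smooth functions whose derivative never vanishes, and nonconstant functions that are real-analytic on $[0,\infty)$. A pair $(b,\sigma)$ of smooth functions on $[0,\infty)$ is \emph{admissible} if $\sigma>0$ and $|b(u)|+\sigma(u)\le C(1+u)$ for some constant $C$.

\section{Assumptions}

The first three assumptions describe the causal model.
\begin{itemize}
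\item[(A1)] (\emph{Consistency}) The factual variables equal their potential values at $(a_Y,a_D)=(A,A)$.

\item[(A2)] (\emph{Hidden Diffusion}) The health process under $(a_Y,a_D)$ does not depend on $a_Y$. It starts at $U_0$ and solves
\[
dU_t^{(a_D)}=b_{a_D}\big(U_t^{(a_D)}\big)\,dt+\sigma_{a_D}\big(U_t^{(a_D)}\big)\,dB_t^{(a_D)}
\]
until $T^{(a_D)}=\inf\{t:U^{(a_D)}_t=0\}$. The pair $(b_{a_D},\sigma_{a_D})$ is admissible, and the Brownian motion $B^{(a_D)}$ is independent of $(A,Z,U_0)$.

\item[(A3)] (\emph{Latent Dismissible Condition}) There are measurable functions $\mu_0,\mu_1$ such that
\[
E\big\{Y^{(a_Y,a_D)}\mid A,Z,(U^{(a_D)}_t)_{t\ge0}\big\}=\mu_{a_Y}\big(U^{(a_D)}_{t_Y}\big)
\quad\text{on }\{T^{(a_D)}>t_Y\}.
\]
\end{itemize}
(A2) includes the Wiener and Ornstein--Uhlenbeck threshold models, and it implies the $A_Y$-partial isolation condition of Stensrud et al.\ (2023). Nothing is assumed about the joint law of $B^{(0)}$ and $B^{(1)}$. In particular, the effect of treatment on survival need not be monotone.

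Together, (A2) and (A3) say that, given treatment, $Z$ predicts death and the outcome only through health. In this sense $Z$ is a single proxy, such as a dichotomized baseline performance score. Its distribution given $U_0$ is unknown, and it may influence treatment assignment.

The next assumption excludes uninformative measurements.
\begin{itemize}
\item[(A4)] (\emph{Relevance}) For $a\in\{0,1\}$: (i) $\mu_a$ is smooth and nondegenerate; (ii) $Z$ and $T\wedge t_F$ are dependent given $(A=a,\ T>t_Y)$.
\end{itemize}
Part (i) does not require monotonicity, and part (ii) concerns only the observed law. A binary $Z$ cannot be complete for $U_{t_Y}$, which has a density.

Finally, the hidden scales of the two arms must be linked. Either of the following suffices.
\begin{itemize}
\item[(A5)] (\emph{Common Scale}) (i) $\sigma_0=\sigma_1$; or (ii) $A$ is independent of $U_0$, and the support of $U_0$ is $[0,\infty)$.
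\end{itemize}
Under (i), treatment may change the drift arbitrarily, and assignment may depend arbitrarily on $(Z,U_0)$. Part (ii) is meant for randomized trials, and it lets treatment change the volatility too.

\section{Nonparametric Identification}

\subsection{The Main Result}

A \emph{specification} consists of the law of $(A,Z,U_0)$ and the functions $(b_a,\sigma_a,\mu_a)$ for $a=0,1$. Under (A2) and (A3) it determines
\begin{equation}\label{eq:psi}
\psi(a_Y,a_D)=E\big\{\mu_{a_Y}\big(U_{t_Y}^{(a_D)}\big)\mid T^{(a_D)}>t_Y\big\}.
\end{equation}
Two specifications are \emph{equivalent} if one arises from the other by a relabeling $U\mapsto\phi(U)$, where $\phi$ is a smooth increasing diffeomorphism of $[0,\infty)$, and by changing $\mu_0,\mu_1$ on Lebesgue null sets. Equivalent specifications give the same value of \eqref{eq:psi}.

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A4) and one part of (A5) hold. Every model that satisfies (A1)--(A3) and the same part of (A5), and that induces the same law of $O$, has a specification equivalent to the true one. Consequently, all four means $\psi(a_Y,a_D)$, both CSEs, and the distributions of $T^{(0)}$ and $T^{(1)}$ are identified.
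\end{theorem}

The competing model need not satisfy (A4), nor the support condition in (A5)-(ii). The conclusion holds for every true model satisfying the assumptions, and for every $t_F>t_Y$.

\subsection{A Uniqueness Theorem for Residual Lifetimes}

Within one arm, the state can be relabeled so that the volatility is $\sqrt2$. Call a smooth function $\beta$ on $[0,\infty)$ a \emph{standard drift} if the diffusion $dV_t=\beta(V_t)\,dt+\sqrt2\,dB_t$, stopped at zero, does not explode. A \emph{passage model} with standard drift $\beta$ is a random vector $(V,Z,Y,R)$, with $V>0$, $Z\in\{0,1\}$ and $E|Y|<\infty$, such that:
\begin{itemize}
\item[(P1)] given $(V,Z)$, $R$ is distributed as the first passage time to zero of this diffusion started at $V$;
\item[(P2)] $E(Y\mid V,Z,R)=\mu(V)$ for some function $\mu$.
\end{itemize}
The passage model is \emph{regular} if, in addition:
\begin{itemize}
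\item[(P3)] $V$ has a density $g$ that is smooth on $[0,\infty)$, positive on $(0,\infty)$, and zero but not flat at $0$;
\item[(P4)] $\mu$ and $\zeta(v)=\Pr(Z=1\mid V=v)$ are smooth and nondegenerate.
\end{itemize}

\begin{theorem}\label{thm:core}
Consider two passage models, at least one of which is regular. Suppose that, for some $\varepsilon>0$, they give the same values of
\[
\Pr(Z=z,\ R\le t)\quad\text{and}\quad E\{Y\ind(Z=z,\ R\le t)\},\qquad z\in\{0,1\},\ 0<t<\varepsilon .
\]
Then they have the same drift, the same law of $(V,Z)$, and the same $\mu$ almost everywhere.
\end{theorem}

The idea is as follows. Suppose the observed lifetimes are explained with a wrong drift. The patients assigned to state $x$ are then a signed mixture of patients whose true states lie in $[0,x]$. Mixing states creates covariance between $Y$ and $Z$, whereas (P2) requires this covariance to be zero at every state. The mixing weights may change sign infinitely often, so the difficulty is to exclude cancellation. This leads to a nonlinear Volterra equation of the first kind that degenerates at the threshold. We show in Supplement~\ref{sec:core} that it has only the zero solution.

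\subsection{Other Designs, and the Need for a Second Measurement}

The covariate can be replaced by a second visit.

\begin{theorem}\label{thm:two}
Suppose that $Z$ is absent and that the outcome is measured at two times $0<t_0<t_1<t_F$, with (A3) holding at both for the same $\mu_0,\mu_1$. Put $\varepsilon=t_F-t_1$. Replace (A4)-(ii) by the condition that the laws of $(T-t_j)\wedge\varepsilon$ given $(A=a,\ T>t_j)$ differ for $j=0$ and $j=1$. Then the conclusion of Theorem~\ref{thm:main} holds, with $t_Y$ equal to either visit time.
\end{theorem}

The proof uses only the survival curves and the mean outcome at each visit by time of death. The errors of the two measurements may therefore be arbitrarily dependent.

We next allow a measured covariate history $\oX$ up to $t_Y$. It may affect health and the outcome, and be affected by health and $A_D$. In place of (A2)--(A5) we assume the following.
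\begin{itemize}
\item[(B1)] (\emph{Randomization and Positivity}) $A$ is randomized, both arms have survivors at $t_Y$ with positive probability, and the laws of $\oX$ among these survivors are mutually absolutely continuous.
\item[(B2)] (\emph{Latent Dismissible Condition}) The potential values of $(\oX,U_{t_Y},T)$ depend only on $a_D$. Among survivors, the mean of $Y^{(a_Y,a_D)}$ given $\big(\oX^{(a_D)},U^{(a_D)}_{t_Y}\big)=(\overline x,u)$ is $\mu_{a_Y}(\overline x,u)$.
\item[(B3)] (\emph{Diffusion after the Outcome}) For each $a$ and almost every $\overline x$, the conditional law of $(U_{t_Y},Z,Y,T-t_Y)$ given $(A=a,\ \oX=\overline x,\ T>t_Y)$ is a regular passage model.
\end{itemize}
In (B3) the drift may depend on $(a,\overline x)$, and the arms share the scale on which the volatility is $\sqrt2$. No Markov property is imposed before $t_Y$.

\begin{theorem}\label{thm:tv}
Under (A1) and (B1)--(B3), the law of the observed data, including $\oX$, identifies $\psi(a_Y,a_D)$ for all $(a_Y,a_D)$.
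\end{theorem}

The last result of this section shows that a single measurement is not enough.

\begin{theorem}\label{thm:neg}
There is a family of models with binary $Y$ that satisfy (A1)--(A3), (A4)-(i) and (A5)-(ii), have $Z$ independent of all other variables, and share the same law of $O$ for every $t_F$, but over which $\tau_{\CSE}(0)$ takes infinitely many values.
\end{theorem}

\section{Estimation and Inference}

We return to the setting of Theorem~\ref{thm:main} and take $Y$ binary. An outcome in $[0,1]$ can be replaced by a Bernoulli variable with that mean. Fix constants $C_0,C_1,\ldots$ and one part of (A5). Let $\Theta$ be the set of specifications with
\[
\|b_a^{(j)}\|_\infty,\ \|\sigma_a^{(j)}\|_\infty\le C_j\quad(j\ge0),\qquad \sigma_a\ge 1/C_0,\qquad E(U_0+1/U_0)\le C_0,
\]
where $^{(j)}$ denotes the $j$th derivative, and with $C_1$-Lipschitz functions $\mu_a:[0,\infty)\to[0,1]$. According to the part of (A5) chosen, we also require either $\sigma_0=\sigma_1$ or independence of $A$ and $U_0$.

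The law of $O$ is determined by the eight functions
\[
\Pr(A=a,\ Z=z,\ T>t),\qquad \Pr(A=a,\ Z=z,\ Y=1,\ T>t\vee t_Y),\qquad 0\le t<t_F .
\]
Write $G_\theta$ for this collection under $\theta\in\Theta$, $\widehat G$ for its empirical version, and $\|\cdot\|$ for the supremum over components and $t$. Let $\tau(\theta)$ be either CSE. Choose $\widehat\theta$ to minimize $\|\widehat G-G_\theta\|$ over $\Theta$ up to an error $1/N$. For $\alpha\in(0,1)$, put
\[
\mathcal C_N=\Big\{\tau(\theta):\ \theta\in\Theta,\ \|\widehat G-G_\theta\|\le\sqrt{\log(16/\alpha)/(2N)}\Big\}.
\]

\begin{theorem}\label{thm:est}
\begin{itemize}
\item[(i)] For every true $\theta^*\in\Theta$ and every $N$, $\Pr\{\tau(\theta^*)\in\mathcal C_N\}\ge1-\alpha$.
\item[(ii)] If $\theta^*\in\Theta$ satisfies (A4) and the chosen part of (A5), then almost surely $\tau(\widehat\theta)\to\tau(\theta^*)$, and $\mathcal C_N$ is eventually contained in every neighborhood of $\tau(\theta^*)$.
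\item[(iii)] If no $\theta\in\Theta$ generates the law of $O$, then almost surely $\mathcal C_N$ is eventually empty.
\end{itemize}
\end{theorem}

Coverage does not require (A4), so it is retained when $Z$ is weak or irrelevant. Rejecting the model when $\mathcal C_N$ is empty gives a consistent test of level $\alpha$ from the two-arm data.

\section{Concluding Remarks}

A lifetime is a first passage time in our model, and this restricts how it can depend on the hidden state. We have shown that the restriction is strong enough for two binary measurements to determine the dependence entirely. The CSE is then identified under a hidden confounder that evolves and responds to treatment.

Our model and that of Park et al.\ (2024) are not nested. Theirs permits a hidden variable of any dimension and an unrestricted hazard. Ours needs a scalar state, death at a threshold, and time-homogeneous dynamics, at least after the outcome. We also do not match their root-$N$ theory. The proof continues a solution of the heat equation from boundary data, which is severely ill-posed, so we expect slow rates without further structure. In particular, the fact that any $t_F>t_Y$ identifies the CSE does not mean that short follow-up estimates it well. Optimal rates, multivariate hidden states, and sudden deaths at a state-dependent rate remain open.

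\appendix
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section*{Supplementary Material}

Section~\ref{sec:details} collects the analytic tools, and Section~\ref{sec:proof} proves the theorems. Lemmas~\ref{lem:T} and~\ref{lem:uc} are classical in substance. We prove them in the form we need.

\section{Details of the Main Paper}\label{sec:details}

\subsection{Diffusions Killed at Zero}

Let $\beta$ be a standard drift, $P_v$ the law of the diffusion started at $v$, and $R$ its first passage time to zero. For a finite signed measure $\nu$ on $(0,\infty)$, put $\nu_t(dx)=\int P_v(V_t\in dx,\ R>t)\,\nu(dv)$. We use the following standard facts (It\^o and McKean, 1965, Section~4.11; Friedman, 1964).
\begin{itemize}
\item[(D1)] For $t>0$, $\nu_t$ has a density $p(x,t)$ that is smooth on $[0,\infty)\times(0,\infty)$ and satisfies $\partial_tp=\partial_x^2p-\partial_x(\beta p)$ and $p(0,t)=0$. If $\nu$ is nonnegative and nonzero, then $p(x,t)>0$ for $x>0$.
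\item[(D2)] $\int P_v(R\in dt)\,\nu(dv)=\partial_xp(0,t)\,dt$ on $(0,\infty)$.
\item[(D3)] $\int\chi\,d\nu_t\to\int\chi\,d\nu$ as $t\downarrow0$, for bounded continuous $\chi$.
\end{itemize}
The extension from point masses to general $\nu$ follows from local parabolic estimates up to the boundary. On compact sets, these bound each derivative of the transition density uniformly in the starting point.

Define
\[
w(x)=\exp\Big\{\frac12\int_0^x\beta(y)\,dy\Big\},\qquad q=w''/w .
\]
For $u=p/w$ we have $\partial_xp-\beta p=w\,\partial_xu-w'u$. Hence $\partial_xu(0,t)=\partial_xp(0,t)$, and
\begin{equation}\label{eq:heat}
\partial_tu=\partial_x^2u-qu,\qquad u(0,t)=0 .
\end{equation}

\subsection{Transformation Operators}

Smooth functions on a half-line are extended smoothly to $\mathbb R$ when needed.

\begin{lemma}\label{lem:T}
Let $q,\tilde q$ be smooth on $\mathbb R$, and put $k(x)=\frac12\int_0^x(\tilde q-q)$.
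\begin{itemize}
\item[(i)] There are smooth functions $M_1,M_2$ on $\mathbb R^3$, with $M_1(x,x,s)=0$, such that the kernel
\begin{align}
K(x,y)={}&k\Big(\frac{x+y}2\Big)-k\Big(\frac{x-y}2\Big)\nonumber\\
&+\int_0^{(x+y)/2}M_1(x,y,s)k(s)\,ds+\int_0^{(x-y)/2}M_2(x,y,s)k(s)\,ds\label{eq:K}
\end{align}
and the operator $\TT f(x)=f(x)+\int_0^xK(x,y)f(y)\,dy$ satisfy
\begin{equation}\label{eq:inter}
(\TT f)''-\tilde q\,\TT f=\TT(f''-qf)
\end{equation}
for all smooth $f$ on $[0,\infty)$ with $f(0)=0$.
\item[(ii)] There is a smooth $K^\circ$ such that $\TT^\circ f(x)=f(x)+\int_{-x}^xK^\circ(x,y)f(y)\,dy$ satisfies \eqref{eq:inter} for all smooth $f$ on an interval centered at $0$.
\end{itemize}
\end{lemma}

\begin{proof}
In the coordinates $\xi=(x+y)/2$ and $\eta=(x-y)/2$, the equation
\begin{equation}\label{eq:wave}
K_{xx}-K_{yy}=\{\tilde q(x)-q(y)\}K
\end{equation}
reads $H_{\xi\eta}=\Lambda H$, where $\Lambda(\xi,\eta)=\tilde q(\xi+\eta)-q(\xi-\eta)$. The linear Volterra equation
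\[
M(\xi,\eta,s)=\int_0^\eta\Lambda(s,v)\,dv+\int_s^\xi\!\!\int_0^\eta\Lambda(r,v)M(r,v,s)\,dv\,dr
\]
has a smooth solution on $\mathbb R^3$ by successive approximation, and $M(\xi,0,s)=0$. Differentiation shows that
\[
H_1(\xi,\eta)=k(\xi)+\int_0^\xi M(\xi,\eta,s)k(s)\,ds
\]
solves $H_{\xi\eta}=\Lambda H$, with $H_1(\xi,0)=k(\xi)$ and $H_1(0,\eta)=0$.

Exchanging the two coordinates gives a smooth $M^*$ such that, for every smooth $\ell$,
\[
H_2(\xi,\eta)=\ell(\eta)+\int_0^\eta M^*(\xi,\eta,s)\ell(s)\,ds
\]
is also a solution. The condition $H_1(\eta,\eta)+H_2(\eta,\eta)=0$ is a Volterra equation of the second kind for $\ell$, with a smooth kernel. Its solution has the form $\ell(\eta)=-k(\eta)+\int_0^\eta L(\eta,s)k(s)\,ds$ with $L$ smooth. In particular $\ell(0)=0$. Thus $K=H_1+H_2$ has the form \eqref{eq:K}, solves \eqref{eq:wave}, and satisfies $K(x,x)=k(x)$ and $K(x,0)=0$.

Two integrations by parts show that the left side of \eqref{eq:inter} minus the right side equals
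\begin{align*}
&\{2k'(x)-\tilde q(x)+q(x)\}f(x)+K(x,0)f'(0)-K_y(x,0)f(0)\\
&\qquad+\int_0^x\big[K_{xx}-K_{yy}-\{\tilde q(x)-q(y)\}K\big]f(y)\,dy .
\end{align*}
Every term is zero, which proves (i). For (ii), take $K^\circ=H_1$, so that $K^\circ(x,-x)=0$. In the same calculation, the lower limit now contributes $(K^\circ_x-K^\circ_y)(x,-x)f(-x)$, which is zero.
\end{proof}

By Gronwall's inequality, $\TT$ and $\TT^\circ$ are injective on continuous functions. Both preserve flatness at $0$.

\subsection{Unique Continuation and Comparison of Two Drifts}

\begin{lemma}\label{lem:uc}
Let $u$ be a smooth solution of \eqref{eq:heat} on $[0,\infty)\times J$, where $J$ is an open interval, and let $t_*\in J$. If $u(\cdot,t_*)$ is flat at some $x_0\ge0$, then $u(\cdot,t_*)\equiv0$.
\end{lemma}

\begin{proof}
Let $x_0=0$, and apply Lemma~\ref{lem:T}-(i) with $\tilde q=0$. Then $v=\TT u$ solves $\partial_tv=\partial_x^2v$ with $v(0,t)=0$. All its even $x$-derivatives therefore vanish at $x=0$, so its odd extension is a smooth solution of the heat equation on $\mathbb R\times J$. Such a solution is real-analytic in $x$. Since $v(\cdot,t_*)$ is flat at $0$, it is zero, and so is $u(\cdot,t_*)$.

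If $x_0>0$, move the origin to $x_0$ and use $\TT^\circ$ with $\tilde q=0$. The same analyticity argument shows that $u(\cdot,t_*)=0$ on $(0,2x_0)$. Hence $u(\cdot,t_*)$ is flat at $0$, and the first case applies.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\beta,\tilde\beta$ be standard drifts, with associated functions $(w,q)$ and $(\tilde w,\tilde q)$, and let $\TT$ be as in Lemma~\ref{lem:T}-(i). Suppose that the finite signed measures $\nu,\tilde\nu$ satisfy
\[
\int P_v(R\le t)\,\nu(dv)=\int\tilde P_v(R\le t)\,\tilde\nu(dv),\qquad 0<t<\varepsilon .
\]
\begin{itemize}
\item[(i)] If $\nu$ has density $wf$, with $f$ continuous on $[0,\infty)$, then $\tilde\nu$ has density $\tilde w\,\TT f$.
\item[(ii)] If $\tilde\beta=\beta$, then $\tilde\nu=\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u=p/w$ and $\tilde u=\tilde p/\tilde w$. By \eqref{eq:inter}, the difference $\tilde u-\TT u$ solves \eqref{eq:heat} with $\tilde q$ in place of $q$. By (D2), its $x$-derivative vanishes at $x=0$ for $0<t<\varepsilon$. The equation then shows by induction that all its $x$-derivatives vanish there. Lemma~\ref{lem:uc} gives $\tilde u=\TT u$ for $0<t<\varepsilon$.

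For a continuous $\chi$ with compact support, put $\chi^*(y)=\chi(y)+\int_y^\infty K(x,y)\chi(x)\,dx$. This is continuous with compact support in $[0,\infty)$, and $\int\chi\tilde u\,dx=\int\chi^*u\,dx$. Letting $t\downarrow0$ and using (D3), we obtain
\[
\int(\chi/\tilde w)\,d\tilde\nu=\int(\chi^*/w)\,d\nu .
\]
This proves (i). If $\tilde\beta=\beta$, then $k=0$ and so $K=0$, which proves (ii).
\end{proof}

\section{Proof}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:core}}\label{sec:core}

Symbols without a tilde refer to the regular model. Let $k$, $K$ and $\TT$ be as in Lemma~\ref{lem:T}-(i). Steps 1--4 show that $k\equiv0$ on $[0,\infty)$.

\subsubsection*{Step 1: A determinant equation}

For $z,j\in\{0,1\}$, let $\nu_{zj}(dv)=\mu(v)^j\Pr(V\in dv,\ Z=z)$, and define $\tilde\nu_{zj}$ in the same way. By (P1) and (P2),
\[
\int P_v(R\le t)\,\nu_{zj}(dv)=E\{Y^j\ind(Z=z,\ R\le t)\},
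\]
so Lemma~\ref{lem:transfer} applies to each pair $(\nu_{zj},\tilde\nu_{zj})$. Put $e=g/w$ and
\[
F=e\begin{pmatrix}1-\zeta&(1-\zeta)\mu\\ \zeta&\zeta\mu\end{pmatrix},\qquad
\tilde F(x)=F(x)+\int_0^xK(x,y)F(y)\,dy .
\]
Then $\nu_{zj}$ has density $wF_{zj}$, and $\tilde\nu_{zj}$ has density $\tilde w\tilde F_{zj}$. Because $\tilde\nu_{z1}=\tilde\mu\,\tilde\nu_{z0}$, the second column of $\tilde F$ is almost everywhere a multiple of the first. By continuity,
\[
\det F\equiv0,\qquad \det\tilde F\equiv0 .
\]
Also $F(0)=0$ by (P3).

For $2\times2$ matrices, write $\langle P,Q\rangle=P_{00}Q_{11}+P_{11}Q_{00}-P_{01}Q_{10}-P_{10}Q_{01}$. Then $\det P=\frac12\langle P,P\rangle$ and $\det(P+Q)=\det P+\langle P,Q\rangle+\det Q$. Direct calculation gives
\begin{equation}\label{eq:Omega}
\Omega(x,y):=\langle F(x),F(y)\rangle=e(x)e(y)\{\zeta(x)-\zeta(y)\}\{\mu(x)-\mu(y)\}.
\end{equation}
The identity $\det\tilde F=0$ becomes
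\begin{equation}\label{eq:det}
\int_0^xK(x,y)\Omega(x,y)\,dy+\frac12\int_0^x\!\!\int_0^xK(x,y)K(x,y')\Omega(y,y')\,dy\,dy'=0 .
\end{equation}

At any given $x_0\ge0$, let $n_0\ge0$, $n_1\ge1$ and $n_2\ge1$ be the orders of vanishing of $e$, $\zeta-\zeta(x_0)$ and $\mu-\mu(x_0)$. They are finite by (P3) and (P4). Put $d=2n_0+n_1+n_2$.

\subsubsection*{Step 2: The function $k$ is flat at zero}

Suppose instead that $k(x)=c\,x^n+O(x^{n+1})$ with $c\ne0$ and $n\ge1$. Take $x_0=0$. By \eqref{eq:K} and \eqref{eq:Omega}, uniformly in $r\in[0,1]$ as $x\downarrow0$,
\begin{align*}
K(x,xr)&=c\,2^{-n}x^n\{(1+r)^n-(1-r)^n\}+O(x^{n+1}),\\
\Omega(x,xr)&=c'x^d\,r^{n_0}(1-r^{n_1})(1-r^{n_2})+O(x^{d+1}),
\end{align*}
where $c'\ne0$. The double integral in \eqref{eq:det} is $O(x^{2n+d+2})$. Dividing \eqref{eq:det} by $x^{n+d+1}$ and letting $x\downarrow0$ gives
\[
\int_0^1\{(1+r)^n-(1-r)^n\}\,r^{n_0}(1-r^{n_1})(1-r^{n_2})\,dr=0 .
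\]
This is impossible, since the integrand is positive on $(0,1)$.

\subsubsection*{Step 3: Three integrations by parts}

Fix $x>0$ and a smooth $f$ with $f(0)=0$. Substituting \eqref{eq:K} and changing the order of integration gives
\[
\int_0^xK(x,y)f(y)\,dy=\int_0^xk(s)\Phi_f(s)\,ds,
\]
where, with $M_i=M_i(x,y,s)$,
\begin{equation}\label{eq:Phi}
\Phi_f(s)=
\begin{cases}
\displaystyle 2f(2s-x)+\int_{2s-x}^xM_1f(y)\,dy, & x/2\le s\le x,\\[3mm]
\displaystyle -2f(x-2s)+\int_0^xM_1f(y)\,dy+\int_0^{x-2s}M_2f(y)\,dy, & 0\le s\le x/2 .
\end{cases}
\end{equation}
Each branch is smooth. Since $f(0)=0$, the branches agree at $s=x/2$, and both have derivative $4f'(0)+\int_0^x\partial_sM_1\,f(y)\,dy$ there. Let $[\Phi_f'']$ be the jump of the second derivative at $x/2$. Since $M_1(x,x,s)=0$, we have $\Phi_f(x)=2f(x)$ and $\Phi_f'(x)=4f'(x)$. If $f(x)=f'(x)=0$, then also
\begin{equation}\label{eq:Phi2}
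\Phi_f''(x)=8f''(x).
\end{equation}

Let $\gamma(x)=\frac12\int_0^x(x-s)^2k(s)\,ds$, so that $\gamma'''=k$. Integrating by parts three times on each half of $[0,x]$ yields
\begin{align}
\int_0^xK(x,y)f(y)\,dy&=2\gamma''(x)f(x)-4\gamma'(x)f'(x)+\EE_x(f),\label{eq:ibp}\\
\EE_x(f)&:=\gamma(x)\Phi_f''(x)-\gamma(x/2)[\Phi_f'']-\int_0^x\gamma(s)\Phi_f'''(s)\,ds .\label{eq:E}
\end{align}
The functional $\EE_x$ is linear. Applying \eqref{eq:ibp} to the entries of $F$ gives
\[
\tilde F(x)=\{1+2\gamma''(x)\}F(x)+\Delta(x),\qquad \Delta(x)=-4\gamma'(x)F'(x)+\EE_x(F).
\]
Now $\det F=0$ and $\langle F,F'\rangle=(\det F)'=0$. By linearity, $\langle F(x),\EE_x(F)\rangle=\EE_x\{\Omega(x,\cdot)\}$. The equation $\det\tilde F(x)=0$ therefore reads
\begin{equation}\label{eq:key}
\{1+2\gamma''(x)\}\,\EE_x\{\Omega(x,\cdot)\}=-\det\Delta(x).
\end{equation}

\subsubsection*{Step 4: The function $k$ vanishes identically}

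Suppose that $x_0=\sup\{x\ge0:k=0\text{ on }[0,x]\}$ is finite. Then $k$ is flat at $x_0$. This follows from Step 2 if $x_0=0$, and from smoothness if $x_0>0$. Thus $\gamma$ vanishes on $[0,x_0]$ and is flat at $x_0$.

Write $x=x_0+h$, where $0<h\le1$, and $h<x_0$ if $x_0>0$. Define
\[
\Gamma(h)=\sup_{[0,x_0+h]}|\gamma|,\qquad \Gamma_2(h)=\sup_{[0,x_0+h]}|\gamma''| .
\]
All estimates below hold for sufficiently small $h$, with positive constants independent of $h$.

We first bound the right side of \eqref{eq:key}. By \eqref{eq:Phi} and \eqref{eq:E}, the entries of $\EE_x(F)$ are at most $C\Gamma(h)$ in absolute value. Extend $\gamma$ by zero to the negative half-line. Landau's inequality on $(-\infty,x]$ gives $\gamma'(x)^2\le4\Gamma(h)\Gamma_2(h)$. Also $\Gamma(h)\le\Gamma_2(h)$ and $\gamma''(x)\to0$. Hence \eqref{eq:key} implies
\begin{equation}\label{eq:quad}
\big|\EE_x\{\Omega(x,\cdot)\}\big|\le C\,\Gamma(h)\Gamma_2(h).
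\end{equation}

Next, take $f=\Omega(x,\cdot)$, and let $d$ be the number defined in Step 1 for the present $x_0$. By \eqref{eq:Omega}, $f(0)=f(x)=f'(x)=0$, and
\[
|f^{(j)}(y)|\le Ch^{d-j}\qquad(0\le j\le3,\ y\ge0,\ |y-x_0|\le h).
\]
By \eqref{eq:Phi2},
\[
|\Phi_f''(x)|=16\,e(x)^2|\zeta'(x)\mu'(x)|\ge c\,h^{d-2}.
\]
For $s\in[x_0,x]$, formula \eqref{eq:Phi} involves $f(y)$ only where $|y-x_0|\le h$. This is clear if $x_0=0$. If $x_0>0$, then $s>x/2$ and $2s-x\ge x_0-h$. Therefore $|\Phi_f'''(s)|\le Ch^{d-3}$ for $s\in[x_0,x]$, $s\ne x/2$.

It remains to bound the jump term in \eqref{eq:E}. If $x_0>0$, it vanishes because $\gamma(x/2)=0$. If $x_0=0$, then $|[\Phi_f'']|\le Ch^{d-2}$ and $|\gamma(x/2)|\le\Gamma(h/2)$. Combining these bounds with \eqref{eq:E} and \eqref{eq:quad}, we obtain
\begin{equation}\label{eq:contr}
|\gamma(x_0+h)|\le C\Big\{\Gamma(h/2)+\frac1h\int_0^h\Gamma(r)\,dr+h^{2-d}\,\Gamma_2(h)\,\Gamma(h)\Big\}.
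\end{equation}

Choose an integer $m\ge1$ with $C\{2^{-m}+(m+1)^{-1}\}\le1/3$. By flatness, there is a $\delta>0$ such that \eqref{eq:contr} holds and $Ch^{2-d}\Gamma_2(h)\le1/3$ for all $h\le\delta$. Flatness also gives
\[
\|\gamma\|_m:=\sup_{0<h\le\delta}h^{-m}|\gamma(x_0+h)|<\infty .
\]
Substituting $\Gamma(h)\le\|\gamma\|_mh^m$ in \eqref{eq:contr} yields $\|\gamma\|_m\le\frac23\|\gamma\|_m$. So $\gamma$, and with it $k$, vanishes on $[0,x_0+\delta]$. This contradicts the definition of $x_0$.

\subsubsection*{Step 5: Recovery of the drift}

We now have $\tilde q=q$ and, by \eqref{eq:K}, $\tilde F=F$. Both $w$ and $\tilde w$ solve $f''=qf$ with $f(0)=1$. Hence, for some constant $c$,
\[
\tilde w(x)-w(x)=c\,w(x)\int_0^xw(y)^{-2}\,dy .
\]
Both $we$ and $\tilde we$ are probability densities, and $e>0$ on $(0,\infty)$. This forces $c=0$. Therefore $\tilde\beta=2\tilde w'/\tilde w=\beta$, and $\tilde\nu_{zj}=\nu_{zj}$ for all $z,j$. \qed

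\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Put $S_a(u)=\sqrt2\int_0^u dv/\sigma_a(v)$. By admissibility, $S_a$ is a smooth increasing diffeomorphism of $[0,\infty)$, and $U^{(a)}$ does not explode. By It\^o's formula, $S_a(U^{(a)}_t)$ has volatility $\sqrt2$ and a standard drift $\beta_a$. By (A1)--(A3) and the Markov property, the conditional law of
\[
\big(S_a(U_{t_Y}),\ Z,\ Y,\ T-t_Y\big)\quad\text{given }(A=a,\ T>t_Y)
\]
is a passage model with drift $\beta_a$ and regression $\mu_a\circ S_a^{-1}$. The same holds for the competing model.

We check that the true passage model is regular. Let $g_z$ be the density of $\Pr(V\in dv,\ Z=z)$, and let $g=g_0+g_1$. By (D1), $g_z/w$ is the value at time $t_Y$ of a smooth solution of \eqref{eq:heat}. Moreover, $g(0)=0$ and $g>0$ on $(0,\infty)$. Lemma~\ref{lem:uc} shows that $g$ is not flat at $0$, so (P3) holds.

Since $0\le g_1\le g$, the function $g_1$ vanishes at $0$ to at least the order of $g$. Hence $\zeta=g_1/g$ is smooth on $[0,\infty)$. Suppose that $\zeta-\zeta(x_0)$ is flat at $x_0$. Then $\{g_1-\zeta(x_0)g\}/w$ is flat at $x_0$, so it vanishes identically by Lemma~\ref{lem:uc}. Thus $Z$ is independent of $V$, and by (P1) it is independent of $R$. This contradicts (A4)-(ii). Together with (A4)-(i), this proves (P4).

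Theorem~\ref{thm:core}, with $\varepsilon=t_F-t_Y$, now gives
\[
\tilde\beta_a=\beta_a,\qquad \tilde\mu_a\circ\tilde S_a^{-1}=\mu_a\circ S_a^{-1}\quad\text{almost everywhere}.
\]
Apply Lemma~\ref{lem:transfer}-(ii) to the deaths in $(0,t_Y)$ among units with $(A,Z)=(a,z)$. It shows that $(A,Z,S_A(U_0))$ has the same law in the two models.

It remains to show that $\chi=S_1\circ S_0^{-1}$ is the same in both. Under (A5)-(i), it is the identity. Under (A5)-(ii), let $Q_a$ be the distribution function of $S_a(U_0)$ given $A=a$, which is common to the two models. Independence of $A$ and $U_0$ gives
\[
Q_1\circ\chi=Q_0=Q_1\circ\tilde\chi .
\]
The support condition for the true model makes $Q_1$ strictly increasing on $[0,\infty)$. Hence $\tilde\chi=\chi$.

It follows that $\tilde S_0^{-1}\circ S_0=\tilde S_1^{-1}\circ S_1$. This single relabeling carries the true specification to the competing one. The remaining claims follow from (A2) and \eqref{eq:psi}. \qed

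\subsection{Proof of Theorem~\ref{thm:two}}

Let $Z$ be an independent fair coin, and let $Y_j$ be the outcome at $t_j$. Given $(A=a,\ T>t_Z)$, the vector $(S_a(U_{t_Z}),Z,Y_Z,T-t_Z)$ is a passage model. The quantities compared in Theorem~\ref{thm:core} are observed for $t<\varepsilon$.

Let $p$ be the density in (D1) for arm $a$. The subdensity $g_j$ is proportional to $p(\cdot,t_j)$. Equation \eqref{eq:heat} is invariant under shifts of time, so every linear combination of $g_0/w$ and $g_1/w$ is the value at $t_0$ of a solution. The new relevance condition says that $Z$ and $R\wedge\varepsilon$ are dependent. The proof in Section~\ref{sec:main} now applies, with the baseline law recovered from the deaths in $(0,t_0)$. \qed

\subsection{Proof of Theorem~\ref{thm:tv}}

By (B3) and Theorem~\ref{thm:core}, for almost every $\overline x$ the observed law determines two objects among survivors with $(A,\oX)=(a,\overline x)$: the density $g_a(\cdot\mid\overline x)$ of $U_{t_Y}$, and the regression of $Y$ on $U_{t_Y}$. By (A1), (B1) and (B2), this regression is $\mu_a(\overline x,\cdot)$, and
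\[
\psi(a_Y,a_D)=E\Big\{\int_0^\infty\mu_{a_Y}(\oX,u)\,g_{a_D}(u\mid\oX)\,du\ \Big|\ A=a_D,\ T>t_Y\Big\}.
\]
Both densities are positive, and by (B1) the null sets for $\oX$ agree in the two arms. The right side is therefore determined by the observed law. \qed

\subsection{Proof of Theorem~\ref{thm:neg}}

For $\kappa\ge2$ and $\lambda\in\{1,2\}$, put
\[
\rho_\lambda=\sqrt{\kappa^2-\lambda},\qquad g_\lambda(x)=\lambda e^{-\kappa x}\sinh(\rho_\lambda x)/\rho_\lambda .
\]
This is a probability density, and it is quasi-stationary for $dU=-2\kappa\,dt+\sqrt2\,dB$ (Mart\'inez and San Mart\'in, 1994). That is, starting from $g_\lambda$, the subdensity of the surviving process at time $t$ is $e^{-\lambda t}g_\lambda$.

Let $A$ and $Z$ be independent fair coins, independent of $U_0$, and let $U_0$ have density $(g_1+g_2)/2$. Arm $a$ runs this diffusion at speed $c_a$, where $c_1=1$ and $c_0=2$; thus $b_a=-2\kappa c_a$ and $\sigma_a^2=2c_a$. Among its survivors at $t_Y$, the state has density
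\[
\overline g_a=\pi_ag_1+(1-\pi_a)g_2,\qquad \pi_a=(1+e^{-c_at_Y})^{-1}.
\]
Let $Y$ be Bernoulli with mean $\mu_a=\pi_ag_1/\overline g_a$. This function is real-analytic on $[0,\infty)$ and nonconstant, so all the listed assumptions hold. We have
\begin{align*}
\Pr(T>t\mid A=a)&=(e^{-c_at}+e^{-2c_at})/2,\\
\Pr(Y=1,\ T-t_Y>t\mid A=a,\ T>t_Y)&=\pi_ae^{-c_at}.
\end{align*}
Thus the law of $O$ does not depend on $\kappa$.

Since $g_1-g_2=(\mu_1-\pi_1)\overline g_1/\{\pi_1(1-\pi_1)\}$,
\[
\psi(0,0)=\pi_0,\qquad
\psi(1,0)=\int\mu_1\overline g_0=\pi_1+\frac{\pi_0-\pi_1}{\pi_1(1-\pi_1)}\big\{I(g_1,g_2)-\pi_1^2\big\},
\]
where
\[
I(f_1,f_2)=\int\frac{\pi_1^2f_1^2}{\pi_1f_1+(1-\pi_1)f_2}.
\]
Let $e_\lambda(x)=\lambda e^{-\lambda x}$. Among the survivors of arm 1,
\[
I(g_1,g_2)=E\{\mu_1(U_{t_Y})^2\}>E\big[E\{\mu_1(U_{t_Y})\mid T\}^2\big]=I(e_1,e_2).
\]
The inequality is strict because $\mu_1$ is nonconstant and $(U_{t_Y},T-t_Y)$ has a positive joint density.

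The functional $I$ is continuous in $L^1$ and invariant under a common rescaling of its two densities. As $\kappa\to\infty$, we have $2\kappa g_\lambda(2\kappa x)\to e_\lambda(x)$ for $x>0$, and hence in $L^1$ by Scheff\'e's lemma. So $I(g_1,g_2)$ tends to $I(e_1,e_2)$ without ever attaining it. Since $\pi_0\ne\pi_1$, the CSE takes infinitely many values. \qed

\subsection{Proof of Theorem~\ref{thm:est}}

Each component of $\widehat G$ is the empirical survival function of $T\wedge t_F$ multiplied by an observed indicator. The Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990) and a union bound give
\[
\Pr\big(\|\widehat G-G_{\theta^*}\|>\epsilon\big)\le16e^{-2N\epsilon^2}.
\]
This proves (i).

Give $\Theta$ the topology of weak convergence for the baseline law and locally uniform convergence for the functions. It is sequentially compact by the theorems of Prokhorov and Arzel\`a--Ascoli.

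Let $\theta_n\to\theta$, and extend the coefficients by constants to the negative half-line. They are then uniformly bounded and uniformly Lipschitz. Couple the baseline variables so that they converge almost surely, and use a common Brownian motion. By Gronwall's inequality, the paths converge in probability, uniformly on bounded intervals. The limiting diffusion becomes negative immediately after reaching zero, so the first passage times also converge in probability in $[0,\infty]$. By (D2), the limit has no atom at a finite time. Hence $G_{\theta_n}\to G_\theta$ pointwise. Survival to $t_Y$ has positive probability under $\theta$, so also $\tau(\theta_n)\to\tau(\theta)$.

Let $G^*$ be the true collection of functions, and work on the almost sure event that $\|\widehat G-G^*\|\to0$. Take any sequence $\theta_N\in\Theta$, possibly along a subsequence, with $\|\widehat G-G_{\theta_N}\|\to0$. It has a limit point, and every limit point $\theta$ satisfies $G_\theta=G^*$.

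In case (iii) no such $\theta$ exists, so $\mathcal C_N$ is eventually empty. In case (ii), Theorem~\ref{thm:main} gives $\tau(\theta)=\tau(\theta^*)$, since its proof uses (A4) and the support condition only for the true model. Thus $\tau(\theta_N)\to\tau(\theta^*)$. This applies to $\widehat\theta$ and to every selection from the sets that define $\mathcal C_N$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em \itemindent-1.5em \itemsep0pt}
\item Aalen, O. O. and Gjessing, H. K. (2001). Understanding the shape of the hazard rate: A process point of view. \emph{Statistical Science}, 16:1--22.
\item Abbring, J. H. (2012). Mixed hitting-time models. \emph{Econometrica}, 80:783--819.
\item Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{The Annals of Statistics}, 37:3099--3132.
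\item Deaner, B. (2023). Controlling for latent confounding with triple proxies. arXiv:2204.13815.
\item Ding, P., Geng, Z., Yan, W., and Zhou, X.-H. (2011). Identifiability and estimation of causal effects by principal stratification with outcomes truncated by death. \emph{Journal of the American Statistical Association}, 106:1578--1591.
\item Friedman, A. (1964). \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall.
\item Gassiat, \'E., Le Corff, S., and Leh\'ericy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. \emph{Journal of Machine Learning Research}, 21.
\item Gelfand, I. M. and Levitan, B. M. (1951). On the determination of a differential equation from its spectral function. \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya}, 15:309--360.
\item Guo, H., Ogburn, E. L., and Shpitser, I. (2025). Comparing two proxy methods for causal identification. arXiv:2512.00175.
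\item Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 76:195--216.
\item Hu, Y. and Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{Journal of Econometrics}, 171:32--44.
\item It\^o, K. and McKean, H. P. (1965). \emph{Diffusion Processes and Their Sample Paths}. Springer.
\item Jackson, K., Kreinin, A., and Zhang, W. (2009). Randomization in the first hitting time problem. \emph{Statistics \& Probability Letters}, 79:2422--2428.
\item Kruskal, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra and its Applications}, 18:95--138.
\item Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. \emph{Biometrika}, 101:423--437.
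\item Lee, M.-L. T. and Whitmore, G. A. (2006). Threshold regression for survival analysis: Modeling event times by a stochastic process reaching a boundary. \emph{Statistical Science}, 21:501--513.
\item Marchenko, V. A. (1986). \emph{Sturm--Liouville Operators and Applications}. Birkh\"auser.
\item Mart\'inez, S. and San Mart\'in, J. (1994). Quasi-stationary distributions for a Brownian motion with drift and associated limit laws. \emph{Journal of Applied Probability}, 31:911--920.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{The Annals of Probability}, 18:1269--1283.
\item Miao, W., Geng, Z., and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993.
\item Park, C., Stensrud, M. J., and Tchetgen Tchetgen, E. J. (2024). Proximal causal inference for conditional separable effects. arXiv:2402.11020.
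\item Piccininni, M. and Stensrud, M. J. (2026). Effects conditional on post-treatment events generated by independent mechanisms. arXiv:2604.21837.
\item Robins, J. M. and Richardson, T. S. (2011). Alternative graphical causal models and the identification of direct effects. In \emph{Causality and Psychopathology}. Oxford University Press.
\item Stensrud, M. J., Robins, J. M., Sarvet, A., Tchetgen Tchetgen, E. J., and Young, J. G. (2023). Conditional separable effects. \emph{Journal of the American Statistical Association}, 118:2671--2683.
\item Suzuki, T. and Murayama, R. (1980). A uniqueness theorem in an identification problem for coefficients of parabolic equations. \emph{Proceedings of the Japan Academy, Series A}, 56:259--263.
\item Vollmer, S., Pfister, N., and Weichwald, S. (2026). Identifying causal effects using a single proxy variable. arXiv:2604.09135.
\item Wang, L., Zhou, X.-H., and Richardson, T. S. (2017). Identification and estimation of causal effects with outcomes truncated by death. \emph{Biometrika}, 104:597--612.
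\item Whitmore, G. A., Crowder, M. J., and Lawless, J. F. (1998). Failure inference from a marker process based on a bivariate Wiener model. \emph{Lifetime Data Analysis}, 4:229--251.
\item Wu, S., Bai, Y., and Cui, Y. (2026). Proximal mediation analysis with hidden recanting witnesses. arXiv:2606.17600.
\item Yang, F. and Ding, P. (2018). Using survival information in truncation by death problems without the monotonicity assumption. \emph{Biometrics}, 74:1232--1239.
\item Yang, F. and Small, D. S. (2016). Using post-outcome measurement information in censoring-by-death problems. \emph{Journal of the Royal Statistical Society, Series B}, 78:299--318.
\item Zhang, X., Shan, J., and Li, W. (2026). Proximal mediation analysis with unmeasured treatment-induced confounding. arXiv:2607.02901.
\end{list}}

\end{document}
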